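# Near-Linear-Time Approximation of Circular Partial Transport Profiles for Every Convex Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial transport profile of two measures lists the optimal cost of every transported mass. On the circle, the COPT algorithm computes it for $N$ atoms of equal weight, in quadratic time unless the cost is an integer power of the distance. We give a deterministic near-linear approximation algorithm for every nonnegative convex radial cost $h$ with $h(0)=0$. At every mass, its value and its plan cost no more than the optimum for distances dilated by $1+\varepsilon$. With unit-cost arithmetic and cost evaluations, it takes $O(N\log N+N/\varepsilon)$ time and $O(N)$ space for equal weights, and $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ time for arbitrary weights. These bounds depend neither on $h$ nor on the spread of the input. Some approximation is necessary: a deterministic algorithm that only evaluates $h$ needs $\Omega(N\min\{N,\varepsilon^{-1/3}\})$ evaluations for small $\varepsilon\ge0$. For equal weights, we also compute the exact profile of convex costs with $S$ polynomial pieces of bounded degree in $O(SN\log^2N)$ time, and the profile of any fixed real power $p\ge1$ to relative error $\varepsilon$ in $O(N\log^3N\log(N/\varepsilon))$ time.

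## 1 Introduction

Optimal partial transport compares two measures while leaving some of their mass unmatched. The appropriate amount is seldom known in advance, so one would like the optimal cost and plan for all amounts at once. This profile is computed by PAWL on the line (Chapel & Tavenard, 2025) and by PAWC on the circle (Kolouri, 2026), in $O(N\log N)$ time for $N$ unit atoms and the distance cost. COPT (Anonymous, 2026, Theorem 1) allows any convex radial cost and repeated locations. It takes $O(N\log N+K^2)$ time, where $K$ is the largest transported cardinality, and $O(pN\log^2N)$ time for an integer power $p$. That paper leaves open both faster evaluation for general convex costs and the extension to unequal weights.

The quadratic term arises because one additional pair can change every edge of an optimal matching. The profile may therefore involve $\Theta(K^2)$ different distances, and we show that an exact algorithm must then pay for a constant fraction of them. Approximation has its own difficulties. Rounding the pair costs can destroy the Monge structure on which the algorithms rely, and a convex piecewise linear approximation of the cost needs more pieces as the range of distances grows.

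We instead round the mixed second differences of the cost. Moving each of them to a slightly shorter arc preserves the Monge structure and leaves only $O(N/\varepsilon)$ nonzero entries. We then compute the profile in time nearly linear in the number of entries, through a convex flow problem on a single cycle.

**Contributions.** We prove 1) a near-linear profile theorem for general convex costs, with equal or arbitrary weights (Theorem 1); 2) exact and high-precision versions for structured costs (Theorem 2); and 3) a lower bound for deterministic algorithms that only evaluate the cost (Proposition 2). Table 1 lists the running times.

| Convex cost | Weights | COPT (exact) | This paper | Error |
|---|---|---|---|---|
| Any | Equal | $O(N\log N+K^2)$ | $O(N\log N+N/\varepsilon)$ | Dilation $1+\varepsilon$ |
| Any | Arbitrary | Not covered | $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ | Dilation $1+\varepsilon$ |
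| $S$ pieces of bounded degree | Equal | $O(N\log N+K^2)$ | $O(SN\log^2N)$ | None |
| Fixed noninteger power | Equal | $O(N\log N+K^2)$ | $O(N\log^3N\log(N/\varepsilon))$ | Factor $1+\varepsilon$ |

Table 1: Time for the whole profile. The dilation guarantee is equation 1.

## 2 Related Work

On the line, Bai et al. (2023) solve the problem for one penalty in quadratic time. Angrick et al. (2026) compute the profile for integer powers in $O(pN\log^2N)$ time. Theorem 2 uses their idea of summing all pairs with the same rank shift by an FFT. For general discrete measures, Phatak et al. (2023) compute the profile in $\widetilde O(N^2)$ time per linear piece and give an additive approximation. In the plane, Agarwal et al. (2019) approximate one cardinality $k$ for power costs in $\widetilde O(N+k^{3/2})$ time.

The second differences of a Monge matrix are called its density (Burkard et al., 1996), and their sparsity is an established algorithmic parameter (Gawrychowski et al., 2024). Gouvine (2023, Lemma 3.1) shows that the distance cost has only linearly many nonzero ones. Closest to our Lemma 1 is Theorem 7.3 of Gorbachev (2026), which approximates a nonnegative Monge matrix multiplicatively with $O(\varepsilon^{-1/2}N\log N\log R)$ density entries, where $R$ measures its numerical range. That result covers more matrices and has a better dependence on $\varepsilon$. Ours measures the error in the distances and uses the geometry to remove both logarithms, in the spirit of well-separated pair decompositions (Callahan & Kosaraju, 1995).

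For the distance cost, flows on the circle (Rabin et al., 2011) and the separation of atoms into alternating levels (Karp & Li, 1975; Aggarwal et al., 1992) are classical. We develop both for convex partial transport. Our brackets are the minimal chains of PAWL, and our cells are those of PAWC and COPT. The weighted algorithm advances from one cell merger to the next, as path algorithms for the fused lasso do (Hoefling, 2010; see Lu, 2020, for piecewise linear losses).

## 3 Background

Let $\rho\le\frac12$ be the geodesic distance on $\mathbb R/\mathbb Z$. The input consists of $N$ atoms at locations $0\le z_0\le\dots\le z_{N-1}<1$, with ties ordered arbitrarily. Atom $i$ has weight $\omega_i>0$ and is a source ($\tau_i=1$) or a target ($\tau_i=-1$). Both types occur, and $K$ denotes the smaller of their total weights. Atoms within a half circle give the problem on the line.

Throughout, $h:[0,1]\to\mathbb R_+$ is finite and convex with $h(0)=0$, hence nondecreasing. A plan assigns nonnegative masses to source–target pairs without exceeding any weight, and pays $h(\rho)$ per unit. The profile $C_h(k)$ is the least cost of a plan of mass $k\in[0,K]$. It is convex, being the value function of a linear program. For unit weights, it is attained by matchings at the integers and is linear between them.

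For $0\le\varepsilon\le\frac12$, put $h_\varepsilon(\ell)=h((1+\varepsilon)\ell)$ on $[0,\frac12]$. An **$\varepsilon$-profile** is an explicit convex piecewise linear function $\widetilde C$, together with a representation of plans $\pi_k$ of mass $k$, such that

$$C_h(k)\le\operatorname{cost}_h(\pi_k)\le\widetilde C(k)\le C_{h_\varepsilon}(k)\qquad(0\le k\le K).\tag{1}$$

For $h(\ell)=\ell^p$, this gives every partial $p$-Wasserstein distance within a factor $1+\varepsilon$, uniformly in $p$. If $h(2\ell)\le Lh(\ell)$, as for the Huber cost with $L=4$, convexity gives $h_\varepsilon\le(1+(L-1)\varepsilon)h$, so equation 1 bounds the relative error.

We use the model of COPT. Evaluations of $h$, exact arithmetic operations, and comparisons take constant time. An FFT of length $L$, which only Theorem 2 needs, takes $O(L\log L)$ time.

## 4 Method

We extend the types and weights periodically to all integer indices and set $z_{i+N}=z_i+1$. Gap $s$ lies between atoms $s$ and $s+1$. For $a<b$, the arc $[a,b]$ has gaps $a,\dots,b-1$ and length $z_b-z_a$. It is *proper* if $b-a<N$.

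### 4.1 Flow Representation

A *density* is a nonnegative function $\kappa$ on arcs that is invariant under translation by $N$. It defines the arc costs

$$c_\kappa(a,b)=\sum_{a\le s<t\le b}\kappa(s,t).$$

A source and a target are joined by two proper arcs, up to translation, and their *pair cost* is the smaller of the two arc costs. We write $C_\kappa$ for the resulting profile. Only proper arcs matter, so we specify $\kappa$ by a list of entries with $0\le s<N$ and $s<t<s+N$, adding entries on the same arc. The length of this list is the *size* of $\kappa$.

With $c(a,b)=h((z_b-z_a)_+)$, the function

$$\kappa_h(s,t)=c(s,t)-c(s+1,t)-c(s,t-1)+c(s+1,t-1)\tag{2}$$

is nonnegative because $\ell\mapsto h(\ell_+)$ is convex. Telescoping gives $c_{\kappa_h}=c$, and hence $C_{\kappa_h}=C_h$.

A *flow* is an $N$-periodic real sequence $\phi$ on the gaps whose *usages* $u_i=\tau_i(\phi_i-\phi_{i-1})$ lie in $[0,\omega_i]$. Its mass is the total source usage in one period, which equals the total target usage. Let $A_{st}$ and $B_{st}$ be the total source and target weights strictly between atoms $s$ and $t$, and define

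$$F_s(x)=\sum_{s<t<s+N}\kappa(s,t)\big[(x-B_{st})_++(-x-A_{st})_+\big],\qquad F(\phi)=\sum_{s=0}^{N-1}F_s(\phi_s).\tag{3}$$

Each $F_s$ is convex and nonnegative, with $F_s(0)=0$.

**Proposition 1** (Flow representation)**.** *For every density, $C_\kappa(k)$ is the minimum of $F$ over flows of mass $k$. Any flow $\phi$ can be converted, in $O(N)$ time and without access to $\kappa$, into a plan of the same mass and of cost at most $F(\phi)$. For unit weights and integral $\phi$, this plan is a matching.*

The proof is in Appendix A.1.

### 4.2 Sparse Densities

The density $\kappa_h$ may have quadratic size. To compress it, we repeatedly merge the two neighboring clusters of atoms whose union is shortest. Once an arc meets only about $4/\varepsilon$ clusters, we move its density to the subarc obtained by trimming its two end clusters.

**Lemma 1** (Sparsification)**.** *For $0<\varepsilon\le\frac12$, there is a density of size $O(N/\varepsilon)$ under which every source–target pair at distance $\rho$ has cost in $[h(\rho),h((1+\varepsilon)\rho)]$. Its entries can be listed in $O(N\log N+N/\varepsilon)$ time with $O(N)$ working space.*

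The proof is in Appendix A.2.

### 4.3 Unit Weights

For unit weights, define heights on the gaps by $H_{-1}=0$ and $H_s-H_{s-1}=\tau_s$. An arc $J=[a,b]$ is a *positive bracket* if $H_{a-1}=H_b<H_s$ for all its gaps $s$. Reversing the inequality defines a *negative bracket*. Let $W(J)$ be the cost of matching its sources and targets in sorted order under $c_\kappa$, and put

$$w(J)=W(J)-W(J^\circ),$$

where $J^\circ$ omits the two ends. The *bracket graph* $G$ has the atoms modulo $N$ as vertices. Each bracket, up to translation, joins its two ends by an edge of weight $w(J)$. The ends have opposite types, and each atom begins at most one bracket and ends at most one. Thus $G$ is a bipartite multigraph of maximum degree at most two.

**Lemma 2** (Bracket graph)**.** *Suppose that all weights are one, and let $\kappa$ be a density of size $q$.*

1. *The least weight of a $k$-matching of $G$ is $C_\kappa(k)$. Every $k$-matching $M$ of $G$ yields, in $O(N)$ time, an integral flow of mass $k$ with $F(\phi)\le w(M)$.*
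2. *For any edge weights on $G$, the least weights of all cardinalities can be computed in $O(N\log N)$ time and $O(N)$ space. They form a convex sequence, and one minimizer can then be recovered in $O(N)$ time.*
3. *One pass over the entries of $\kappa$ computes all $w(J)$ in $O(N+q)$ time and $O(N)$ space.*

The proof is in Appendix A.3. Since part 1 applies to every matching of $G$, approximate weights suffice even when they come from no convex cost. If $w\le\widehat w\le(1+\varepsilon)w$, an optimal $k$-matching $M_k$ for $\widehat w$ gives a circular matching $\pi_k$ with

$$\operatorname{cost}_\kappa(\pi_k)\le\widehat w(M_k)\le(1+\varepsilon)C_\kappa(k).\tag{4}$$

### 4.4 Unequal Weights

For arbitrary weights, we grow an optimal flow by pushing mass between neighboring unsaturated atoms. We jump from one saturation to the next without visiting the intermediate changes of marginal cost, and we round those marginal costs afterwards.

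**Lemma 3** (Weighted growth)**.** *Let $0<\varepsilon\le\frac12$, and let $\kappa$ have size at most $q$, where $q\ge N/\varepsilon$. For arbitrary positive weights, $O(q\log^2q)$ time suffices to compute a convex piecewise linear function $\widetilde C\le(1+\varepsilon)C_\kappa$ and a structure that, for any $k\in[0,K]$, returns a flow of mass $k$ with $F(\phi)\le\widetilde C(k)$ in $O(N\log q)$ time.*

The proof is in Appendix A.4.

### 4.5 Algorithm and Complexity

**Algorithm 1** (Profile from a sparse density)**.**

1. Sort the atoms and generate the density of Lemma 1.
2. For unit weights, accumulate its entries on the bracket graph and solve all cardinalities by Lemma 2. Otherwise apply Lemma 3, using accuracy $\varepsilon/3$ in both steps.
3. For a requested mass, recover a flow and convert it by Proposition 1.

**Theorem 1** (Profile computation)**.** *Let $h:[0,1]\to\mathbb R_+$ be any finite convex function with $h(0)=0$, accessed through evaluations, and let $0<\varepsilon\le\frac12$. Locations may repeat and the total masses may differ. In the unit-cost model, Algorithm 1 deterministically computes an $\varepsilon$-profile with the following bounds, whose constants are absolute.*

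1. *For unit weights, it takes $O(N\log N+N/\varepsilon)$ time and $O(N)$ space. A matching of any requested cardinality is recovered in $O(N)$ time.*
2. *For arbitrary positive weights, it takes $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ time. A plan of any requested mass is recovered in $O(N\log(N/\varepsilon))$ time.*

The proof is in Appendix A.5. For $\varepsilon\ge1/\log N$, the first bound is optimal for algebraic computation trees. Indeed, with $h(\ell)=\ell$, testing $\widetilde C(1)=0$ decides whether two sets intersect, which takes $\Omega(N\log N)$ operations (Ben-Or, 1983).

## 5 Exact and High-Precision Profiles

### 5.1 Structured Costs

When $h$ has an explicit description, convolutions compute the bracket weights directly.

**Theorem 2** (Structured costs)**.** *Suppose that all weights are one, let $h$ be as in Theorem 1, and fix $p\ge1$.*

1. *If $h$ is given by $S$ polynomial pieces of degree at most $p$, its exact profile can be computed in $O(SN\log^2N)$ time and $O(N+S)$ space. For linear pieces, the time is $O(N\log N+SN)$.*
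2. *If $h(\ell)=\ell^p$ with $p$ real and $0<\varepsilon\le\frac12$, an $\varepsilon$-profile with $\widetilde C\le(1+\varepsilon)C_h$ can be computed in $O(N\log^3N\log(N/\varepsilon))$ time and $O(N)$ space.*

*In both cases, a corresponding matching of any requested cardinality is recovered in $O(N)$ time.*

The proof is in Appendix A.6. In particular, the exact Huber profile, for which COPT has a quadratic bound, takes $O(N\log^2N)$ time.

### 5.2 A Lower Bound for General Costs

For costs known only through evaluations, neither exactness nor a logarithmic dependence on $1/\varepsilon$ is possible in deterministic near-linear time.

**Proposition 2** (Evaluation lower bound)**.** *Let $n\ge2$ and $0\le\varepsilon\le10^{-4}$. Suppose that a deterministic algorithm accesses $h$ only through evaluations and, for every $h$ as in Theorem 1, lists values $\widetilde C(k)\in[C_h(k),C_{h_\varepsilon}(k)]$ for all cardinalities. On some input with $n$ unit sources and $n$ unit targets, it makes $\Omega(n\min\{n,\varepsilon^{-1/3}\})$ evaluations. For $\varepsilon=0$, this is $\Omega(n^2)$.*

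The proof is in Appendix A.7.

## 6 Conclusion

A dilation of the distances by $1+\varepsilon$ removes the quadratic term of COPT for every convex cost and allows unequal weights. For equal weights and a bounded number of polynomial pieces of bounded degree, no dilation is needed. Our results concern exact arithmetic, and we have not implemented the algorithms. Unlike COPT, we do not claim nested active sets or a common cut for the recovered plans. The best exponent of $1/\varepsilon$ for general costs lies between $1/3$ and $1$ and remains to be determined.

## References

P. K. Agarwal, H.-C. Chang, and A. Xiao. Efficient algorithms for geometric partial matching. arXiv:1903.09358, 2019.

A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets, and B. Schieber. Efficient minimum cost matching using quadrangle inequality. In *FOCS*, 1992.

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

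S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, and S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

Anonymous. Circular optimal partial transport. Submission to ICLR 2027, 2026.

Y. Bai, B. Schmitzer, M. Thorpe, and S. Kolouri. Sliced optimal partial transport. In *CVPR*, 2023.

M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

M. A. Bender and M. Farach-Colton. The level ancestor problem simplified. *Theoretical Computer Science*, 321:5–12, 2004.

R. E. Burkard, B. Klinz, and R. Rudolf. Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70:95–161, 1996.

P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42:67–90, 1995.

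L. Chapel and R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. In *ICLR*, 2025.

P. Gawrychowski, E. Gorbachev, and T. Kociumaka. Core-sparse Monge matrix multiplication: improved algorithm and applications. arXiv:2408.04613, 2024.

E. Gorbachev. Edit distance approximation: subquadratic factor three and Monge approximation schemes. arXiv:2610.01311, 2026.

G. Gouvine. An efficient algorithm for unbalanced 1D transportation. arXiv:2311.17704, 2023.

H. Hoefling. A path algorithm for the fused lasso signal approximator. *Journal of Computational and Graphical Statistics*, 19:984–1006, 2010.

R. M. Karp and S.-Y. R. Li. Two special cases of the assignment problem. *Discrete Mathematics*, 13:129–142, 1975.

S. Kolouri. Partial optimal transport on the circle for all transported masses in $O(N\log N)$. arXiv:2608.23910, 2026.

C. Lu. Structure and algorithm for path of solutions to a class of fused lasso problems. arXiv:2005.06100, 2020.

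A. Phatak, S. Raghvendra, C. Tripathy, and K. Zhang. Computing all optimal partial transports. In *ICLR*, 2023.

J. Rabin, J. Delon, and Y. Gousseau. Transportation distances on the circle. *Journal of Mathematical Imaging and Vision*, 41:147–167, 2011.

## A Proofs

Exchanging sources with targets negates flows and heights and exchanges $A_{st}$ with $B_{st}$. Every argument for positive flows or brackets therefore also applies to negative ones. An atom is *saturated* if $u_i=\omega_i$.

### A.1 Proof of Proposition 1

**Step 1: from plans to flows.** Route every pair of a plan along its cheaper arc, and repeat the routes periodically. Let $\phi_s$ be the net mass crossing gap $s$ to the right. This is a flow with the mass of the plan.

At least $\phi_s$ units cross gap $s$ to the right, and at most $B_{st}$ of them stop before atom $t$. Hence rightward routes of mass at least $(\phi_s-B_{st})_+$ contain $[s,t]$. Likewise, leftward routes of mass at least $(-\phi_s-A_{st})_+$ contain it. The cost of the plan is the sum, over arcs $[s,t]$ with $0\le s<N$, of $\kappa(s,t)$ times the mass of the routes containing that arc. It is therefore at least $F(\phi)$.

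**Step 2: packing a flow.** Moving a coordinate of $\phi$ towards zero never increases $F$. If $\phi$ is positive everywhere, we subtract its minimum, which preserves all usages. We treat an everywhere negative flow symmetrically.

A *positive run* is a maximal arc on whose gaps $\phi>0$, and negative runs are defined likewise. Runs are now proper. Extending each run by zero gives a flow, and the usages of these flows add up to those of $\phi$. We call $\phi$ *packed* if all interior atoms of its runs are saturated.

Let $f$ be the flow of a positive run $[a,b]$, so $f_{a-1}=f_b=0$. Starting from $f'_{a-1}=0$ and $f''_b=0$, make a forward pass and then a backward pass over $a\le i\le b$:

$$f'_i=\begin{cases}f'_{i-1}+f_i-f_{i-1},&\tau_i=1,\\(f'_{i-1}-\omega_i)_+,&\tau_i=-1,\end{cases}\qquad f''_{i-1}=\begin{cases}(f''_i-\omega_i)_+,&\tau_i=1,\\f''_i+f'_{i-1}-f'_i,&\tau_i=-1.\end{cases}$$

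Since usages are bounded by weights, induction gives $0\le f''\le f'\le f$. In particular, both sequences vanish on gaps $a-1$ and $b$. The first pass keeps the source usages and the second keeps the target usages, so the mass is preserved. The usages of $a$ and $b$ do not increase, and no other atom of the run belongs to another run. We may thus replace $f$ by $f''$ in every run and retain feasibility.

Suppose that $f''_{i-1},f''_i>0$. If $i$ is a source, the second pass saturates it. If $i$ is a target, then $f'_i>0$, so the first pass saturates it and the second keeps its usage. The new flow is therefore packed, and $F$ has not increased.

**Step 3: from packed flows to plans.** In each positive run $[a,b]$, match the used source mass to the used target mass in sorted order. All mass moves right. Exactly $\phi_s$ units cross gap $s$, and they fill the first $\phi_s$ units of used target mass after that gap.

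If $t\le b$, the targets strictly between $s$ and $t$ are saturated. The routes containing $[s,t]$ then have mass exactly $(\phi_s-B_{st})_+$. If $t>b$, both quantities are zero, since $\phi_s\le B_{st}$. Consequently,

$$\text{the sorted plan of the run has arc cost }\sum_{s=a}^{b-1}F_s(\phi_s).\tag{A.1}$$

Pair costs are at most arc costs, so the whole plan costs at most $F(\phi)$. Steps 2 and 3 take $O(N)$ time, preserve integrality for unit weights, and do not use $\kappa$. Together with Step 1, this proves the proposition. ∎

### A.2 Proof of Lemma 1

Replace $h$ on $(\frac34,\infty)$ by the line through its values at $\frac34$ and $1$. The result is convex, and the values $h(\rho)$ and $h((1+\varepsilon)\rho)$ are unchanged. Equation 2 now defines $\kappa_h$ on all arcs. Put $r=2\lceil2/\varepsilon\rceil$.

**Step 1: construction.** First list the entries of $\kappa_h$ with $t-s\le r$. Initially all gaps *survive*. The *clusters* are the sets of consecutive atoms between surviving gaps. The key of a surviving gap is the diameter of the union of its two clusters. While more than $r$ gaps per period survive, choose a gap $g$ of least key and delete it together with its translates.

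Just before the deletion, consider the $r+1$ sequences $Q_0,\dots,Q_{r+1}$ of consecutive clusters whose separating gaps include $g$. For each, write $Q_0=\{s_1,\dots,s_2\}$ and $Q_{r+1}=\{t_1,\dots,t_2\}$. On the arc $[s_2,t_1]$, list an entry of value

$$\sum_{s\in Q_0}\sum_{t\in Q_{r+1}}\kappa_h(s,t)=c(s_1,t_2)-c(s_2+1,t_2)-c(s_1,t_1-1)+c(s_2+1,t_1-1).$$

We say that the arcs $[s,t]$ in this sum are *moved* to their common subarc $[s_2,t_1]$. Entries are taken up to translation, and those on improper arcs are discarded. Call the resulting density $\kappa$.

There are at most $N$ deletions. Each changes two keys and creates $r+1$ entries from four evaluations each. A heap and a circular linked list give the stated size, time, and space.

**Step 2: lower bound.** An arc is moved exactly when it contains $r+1$ surviving gaps and one of them is deleted. Afterwards it contains at most $r$, so no arc is moved twice. Arcs with $t-s\le r$ are never moved.

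A proper arc with $t-s>r$ loses at most one gap per deletion and ends with at most $r$. It is therefore moved exactly once. Thus every subarc of a proper arc $[a,b]$ contributes its density to an entry inside $[a,b]$, and $c_\kappa(a,b)\ge h(z_b-z_a)$.

**Step 3: upper bound.** Keys never decrease. When a gap of key $\delta$ is chosen, every cluster therefore has diameter at most $\delta$. Every union of two neighboring clusters has diameter at least $\delta$.

Suppose that $[s,t]$ is moved at this step into a proper arc $[a,b]$ of length $\ell$. That arc contains $Q_1,\dots,Q_r$, which form $r/2$ disjoint neighboring pairs. Hence $\ell\ge r\delta/2$ and $\delta\le\varepsilon\ell/2$. Since $s\in Q_0$ and $t\in Q_{r+1}$,

$$z_a-\varepsilon\ell/2\le z_s\le z_t\le z_b+\varepsilon\ell/2.$$

Unmoved subarcs of $[a,b]$ satisfy the same inequalities. Let $a'$ and $b'$ be the first and last atoms in this coordinate interval. No arc contributes twice, so

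$$c_\kappa(a,b)\le c_{\kappa_h}(a',b')\le h((1+\varepsilon)\ell).$$

The two arcs of a pair have lengths $\rho$ and $1-\rho$. Taking the minimum over them proves the lemma. ∎

### A.3 Proof of Lemma 2

**Step 1: brackets.** Every bracket is proper. Otherwise a positive bracket $[a,b]$ would contain the gaps $a-1+N$ and $b-N$. This would give $H_{a-1+N}>H_{a-1}$ and $H_{b-N}>H_b$, although $H_{s+N}-H_s$ is constant.

The *depth* of a gap $s$ in $J=[a,b]$ is $d_J(s)=|H_s-H_b|$. Positive brackets correspond to the finite components of the superlevel sets of $H$, so they form a forest under inclusion. Those containing a given gap have depths $1,2,\dots$ there, from the innermost outwards. The children of $J$ are the components on which $d_J\ge2$, and their atoms partition $J^\circ$. It follows by induction that the ends of $J$ and its descendants cover each atom of $J$ once, and that

$$W(J)=\sum_{J'\text{ equal to or descending from }J}w(J').\tag{A.2}$$

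The flow $d_J$ on $J$, extended by zero, is packed. Applying equation A.1 to $J$ and to its children gives, with the sum over the gaps of $J$,

$$w(J)=\sum_{s\in J}\big[F_s(d_J(s))-F_s(d_J(s)-1)\big].\tag{A.3}$$

**Step 2: equivalence.** Let $M$ be a $k$-matching of $G$. For each of its brackets $[a,b]$, add $\tau_a$ to the flow on the gaps of that bracket and their translates. Prefix sums do this in $O(N)$ time. The usages are one on the vertices of $M$ and zero elsewhere, so we obtain an integral flow $\phi$ of mass $k$.

Suppose that $i$ positive and $j$ negative brackets of $M$ contain gap $s$. The positive ones have distinct depths there. By convexity, their terms at $s$ in equation A.3 sum to at least $F_s(i)$. The negative ones contribute at least $F_s(-j)$. Since $F_s(i-j)\le F_s(i)+F_s(-j)$, we get $F(\phi)\le w(M)$, and hence $C_\kappa(k)\le w(M)$.

Conversely, Appendix A.1 turns an optimal circular $k$-matching into a packed integral flow with $F(\phi)=C_\kappa(k)$. This flow changes by at most one at each atom. Its runs are thus bounded by gaps of zero flow and share no atoms. All atoms of a run $[a,b]$ have usage one, so $\phi_s=H_s-H_{a-1}$ for $a-1\le s\le b$, and the run is a bracket. The runs and their descendants form a $k$-matching of $G$. By equations A.1 and A.2, its weight is $F(\phi)$. This proves part 1.

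**Step 3: matchings of $G$.** We use a folklore contraction rule. Let $e=uv$ be a lightest edge. For every feasible $k\ge1$, some optimal $k$-matching covers both $u$ and $v$. Indeed, if one of them is uncovered, we can insert $e$ and remove the edge covering the other, or any edge if both are uncovered.

Suppose that $u$ and $v$ have distinct further edges $e'=u'u$ and $e''=vv'$. A matching covering $u$ and $v$ contains either $e$ or both $e'$ and $e''$. Delete $u,v$ and add an edge $u'v'$ of weight $w(e')+w(e'')-w(e)$. The graph remains bipartite with maximum degree at most two. Its $(k-1)$-matchings correspond to the old $k$-matchings covering $u$ and $v$, with weights differing by $w(e)$. If there are no such edges $e',e''$, a matching covering $u$ and $v$ joins them directly. We may then take $e$ and simply delete $u,v$.

By induction, the first $k$ deleted pairs form the vertex set of an optimal $k$-matching, whose weight is the sum of the first $k$ selected weights. These weights are nondecreasing, and a heap finds them in $O(N\log N)$ time. To recover a minimizer, we take a lightest perfect matching of the subgraph of $G$ induced by that vertex set. Each path has one perfect matching and each cycle has two, so this takes $O(N)$ time. This proves part 2.

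**Step 4: computing the weights.** Every bracket has a translate among the atoms $0,\dots,2N-1$. A stack scan builds the forest of positive brackets in this window and finds the innermost one at each gap. A forest supports ancestor queries at any prescribed distance in constant time after linear preprocessing (Bender & Farach-Colton, 2004). We can therefore locate the bracket containing a given gap at a given depth, or report that the window has none, in constant time.

By equations 3 and A.3, an entry $\kappa(s,t)$ contributes its value to exactly those positive brackets that contain gap $s$ at depth greater than $B_{st}$. For each entry and its translate by $N$, we add that value at the bracket of depth $B_{st}+1$, if it exists. Subtree sums then give all positive weights. We treat negative brackets in the same pass, which proves part 3. ∎

### A.4 Proof of Lemma 3

**Step 1: the growth process.** Start from $\phi=0$. Call an unsaturated atom *open*. A *cell* is an arc between consecutive open atoms, and it is a *candidate* if its ends have opposite types. A candidate exists whenever the mass is below $K$.

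*Pushing* $x$ through a candidate $[a,b]$ adds $\tau_ax$ to the flow on its gaps and their translates. This raises the mass and the usages of $a$ and $b$ by $x$ and changes no other usage. The *price* of the candidate is the right derivative of $F$ under this operation. The process repeatedly pushes through a cheapest candidate, at most until its price changes or an end saturates. Saturated atoms stay saturated, so cells only merge. We say that a cell *retires* when it merges or the process ends.

We claim that the flow is always optimal for its mass. Join a new vertex $o$ to the sources, and join the targets to a new vertex $o'$, with the weights as capacities. Give gap $s$ the convex piecewise linear cost $F_s$. We use two standard facts: an optimal flow has no negative residual cycle, and augmenting it along a cheapest residual $o$–$o'$ path, while the marginal costs remain unchanged, preserves optimality (Ahuja et al., 1993, Chapters 9 and 14).

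A cheapest simple path follows the circle from an open source $a$ to an open target $b$. By reflection, assume that it goes right. It contains a cell $[a',b']$ from a source to a target. It suffices to show that the portions $a\to a'$ and $b'\to b$ have nonnegative cost.

A gap with $\phi_s\ge0$ has nonnegative rightward cost. If $a\to a'$ has a gap with $\phi_s<0$, take the last one. Then atom $s+1$ is a source with positive usage. For $s+1\ne a'$, this follows from $\phi_{s+1}\ge0>\phi_s$. For $s+1=a'$, it holds because $a'$ has always been open, so every push across gap $s$ used it. Hence $o\to a\to\dots\to s+1\to o$ is a residual cycle and has nonnegative cost. The remaining gaps of $a\to a'$ also have nonnegative cost.

On $b'\to b$, take the first gap with $\phi_s<0$, if there is one. In the same way, atom $s$ is a target with positive usage, and we use the cycle $o'\to s\to\dots\to b\to o'$. This proves the claim. The prices of successive pushes are therefore the slopes of $C_\kappa$, so they are nonnegative and nondecreasing.

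**Step 2: simulation.** By equation 3, the functions $F_s$ have at most $2q$ kinks in total, counted with multiplicity. Each cell $I$ stores the kinks of $x\mapsto\sum_{s\in I}F_s(\phi_s+x)$ in a balanced search tree, with subtree sums of their slope jumps and the slope at $-\infty$. A push changes only a common offset. At a merger, we insert the kinks of the cell with fewer gaps into the other tree. Each kink moves $O(\log N)$ times, for a total of $O(q\log^2q)$ time.

For a candidate $I$, let $\alpha_I(x)$ be its price after a total push $x$ since its creation, ignoring the capacities of its ends. Define

$$P_I(\alpha)=\inf\{x\ge0:\alpha_I(x)>\alpha\},\qquad P_I^-(\alpha)=\inf\{x\ge0:\alpha_I(x)\ge\alpha\},$$

with $\inf\emptyset=\infty$. Each of these three functions takes $O(\log q)$ time to evaluate. We maintain a level $\alpha$, initially zero, such that the amount $x_I$ pushed through each current candidate lies in $[P_I^-(\alpha),P_I(\alpha)]$.

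The *key* of an open atom is the least $\beta$ for which the amounts $P_I(\beta)$ in its adjacent candidates would saturate it. It is infinite if there is no such candidate. The invariant shows that every key is at least $\alpha$. A finite key is a value of one of the at most two adjacent price functions. A binary search in each tree, with $O(\log q)$ time per test, finds it in $O(\log^2q)$ time. The key changes only when an adjacent cell retires.

Take an atom $v$ of least key $\beta$ from a heap. Raise the level to $\beta$, replacing every $x_I$ by $\max\{x_I,P_I^-(\beta)\}$. We perform this replacement only when a cell is next inspected. If $\beta=\alpha$, nothing changes. Otherwise $P_I^-(\beta)=P_I(\beta')$ for all $I$ and some $\beta'$ just below $\beta$, so no atom saturates. Ordered by price, these pushes are steps of the process.

Next push the candidates adjacent to $v$ towards $P_I(\beta)$, one at a time, and stop as soon as any atom saturates. This happens by the definition of the key, and it involves only a constant number of neighboring cells. Unless the mass is now $K$, merge the cells at the saturated atoms and recompute the keys at the ends of the new cell. If the new cell is a candidate, its price is at least $\beta$ by Step 1, so the invariant persists. There are at most $N$ such events and $O(N)$ cells overall. The simulation takes $O(q\log^2q)$ time.

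**Step 3: rounding.** When a candidate retires, cut its pushed interval $[0,x_I)$ into consecutive segments. A segment that starts at price $\alpha$ continues as long as the price is at most $(1+\varepsilon)\alpha$. Label it with its largest price. Finding one segment takes $O(\log q)$ time.

Sort all segments by label, breaking ties by the order of retirement. Let $\widetilde C$, with $\widetilde C(0)=0$, have these labels as successive slopes on intervals of the corresponding lengths. It is convex. The first $k$ units in sorted order have total label no larger than the first $k$ units of the process. Hence $\widetilde C(k)\le(1+\varepsilon)C_\kappa(k)$.

To obtain a flow of mass $k$, perform the first $k$ units of pushes in sorted order. No usage exceeds its final value in the process, so the flow is feasible. Two pushes sharing a gap belong to one cell, or to nested cells of which the inner retired before the outer was created. Since prices are nondecreasing in time, sorting preserves their order. Every push thus has its original price, and $F(\phi)\le\widetilde C(k)$. One binary search per cell finds the amount pushed through it, and prefix sums give $\phi$.

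**Step 4: the number of segments.** Let $\alpha_1<\alpha_2<\cdots$ be the starting prices of the segments of one cell, so $\alpha_{j+1}>(1+\varepsilon)\alpha_j$. The kinks passed between the starts of segments $j$ and $j+1$ have total jump $\alpha_{j+1}-\alpha_j$. The largest of these jumps, $\gamma$, satisfies

$$\frac{\varepsilon\alpha_j}{2q}<\gamma\le\alpha_{j+1}.$$

Once $(1+\varepsilon)^{j-1}\ge2q/\varepsilon$, we have $\gamma>\alpha_1$, and we charge segment $j+1$ to this kink.

The cell passes the kink only once. Any later cell that contains it and is pushed has first price at least $\alpha_{j+1}\ge\gamma$, and so cannot charge it. Thus at most $2q$ segments are charged overall. Each cell has $O(\varepsilon^{-1}\log(q/\varepsilon))$ uncharged segments. Since $q\ge N/\varepsilon$, the total is $O(q\log q)$. Extraction and sorting take $O(q\log^2q)$ time, and recovery takes $O(N\log q)$ time. ∎

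### A.5 Proof of Theorem 1

For unit weights, Lemma 1 gives a density whose pair costs dominate those of $h$ and whose profile satisfies $C_h\le C_\kappa\le C_{h_\varepsilon}$. We pass its entries to Lemma 2 as they are generated and set $\widetilde C=C_\kappa$. This takes $O(N\log N+N/\varepsilon)$ time and $O(N)$ space. Lemma 2 and Proposition 1 recover a $k$-matching of cost at most $\widetilde C(k)$ in $O(N)$ time. At a fractional mass, we interpolate the two neighboring matchings.

For arbitrary weights, apply Lemmas 1 and 3 with accuracy $\eta=\varepsilon/3$ and $q=\Theta(N/\varepsilon)$. Convexity and $h(0)=0$ give

$$(1+\eta)\,h((1+\eta)\rho)\le h((1+\eta)^2\rho)\le h((1+\varepsilon)\rho).$$

Therefore $\widetilde C\le(1+\eta)C_\kappa\le C_{h_\varepsilon}$. Proposition 1 supplies the plans, and Lemma 3 gives the running times. ∎

### A.6 Proof of Theorem 2

By Lemma 2 and Proposition 1, it suffices to compute the bracket weights of $\kappa_h$. We compute $W(J)$ for the positive brackets among atoms $0,\dots,2N-1$, and subtract the values of the children to obtain $w(J)$. Let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be the sources and targets of this window in order.

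**Step 1: diagonals of a block.** The sorted matching of $J=[a,b]$ consists of pairs $(x_i,y_j)$ with $i-j=H_b$, each with the source first. Every other pair with $i-j=H_b$ lies entirely before or entirely after $J$. The matching therefore contains all pairs with this difference that are separated by any gap of $J$. This observation is from Angrick et al. (2026, Lemma 2.1).

Consider a block of consecutive sources and consecutive targets in which every source precedes every target, and choose a gap $s$ separating them. Its diagonal $i-j=\theta$ belongs entirely to the matching of the positive bracket containing $s$ at depth $H_s-\theta$, if that bracket exists. It meets the matching of no other positive bracket. Appendix A.3 locates this bracket in constant time.

If the block has side $L$ and its costs are sums of $D$ products $f(x_i)g(y_j)$, then $D$ convolutions give all its diagonal sums in $O(DL\log(2L))$ time. We add each sum to its bracket.

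**Step 2: monotone regions.** Consider a region of an $L\times L$ index grid defined by a constant number of conditions, each monotone in both indices. We pad the grid so that $L$ is a power of two. Subdivide it into dyadic squares until every condition is constant on each square, which can be tested at the corners.

Along a diagonal of squares in its direction of monotonicity, a condition is nonconstant on at most one square. Hence $O(L/2^j)$ squares of side $2^j$ are subdivided. The region is partitioned into squares of total side length $O(L\log L)$. If sources precede targets throughout the region and the costs there have $D$ product terms, Step 1 processes it in $O(DL\log^2L)$ time. Handling one square and one term at a time takes $O(L)$ working space.

**Step 3: polynomial pieces.** For each piece of $h$, take the pairs whose source precedes the target and for which $y_j-x_i$ lies in the interval of that piece. These conditions are monotone. A polynomial of degree at most $p$ in $y-x$ is a sum of at most $p+1$ products $x^dg_d(y)$. Step 2 therefore takes $O(N\log^2N)$ time per piece.

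For linear pieces, remove a possible jump of $h$ at $1$, which changes no pair cost. Then $h$ is a nonnegative combination of at most $S$ hinges $(\ell-\ell_0)_+$ with $\ell_0\ge0$. By equation 2, the density of one hinge vanishes unless

$$z_{t-1}-z_{s+1}\le\ell_0<z_t-z_s.$$

Two arcs with equal $s+t$ are strictly nested at both ends, so at most one of them satisfies this condition. This is the counting argument of Gouvine (2023). There are thus $O(N)$ entries per hinge. For each $s$, the admissible $t$ form an interval whose ends are nondecreasing in $s$, so one scan lists them. Lemma 2 completes the proof of part 1.

**Step 4: real powers.** Put $\eta=\varepsilon/(8K)$. The function $(1+x)^p$ is analytic for $|x-\frac12|<\frac32$. Its Taylor polynomial $T$ at $\frac12$, of degree $D=O(\log(1/\eta))$, therefore has relative error at most $\eta$ on $[0,1]$. If $D>N$, we pass all $O(N^2)$ entries of $\kappa_h$ to Lemma 2, which is exact and meets the claimed bounds. Otherwise we expand $T$ in monomials in $O(D^2)=O(ND)$ time.

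Bisect the window recursively. Each pair whose source precedes its target is separated at exactly one node. For a coordinate $z$ between the two halves of that node, put $\xi=z-x_i\ge0$ and $\zeta=y_j-z\ge0$. Approximate $(\xi+\zeta)^p$ by

$$\xi^pT(\zeta/\xi)\quad\text{if }\zeta\le\xi\text{ and }\xi>0,\qquad\qquad\zeta^pT(\xi/\zeta)\quad\text{if }\xi<\zeta.$$

The remaining pairs have cost zero. Both regions are given by monotone conditions, and both expressions have $D+1$ product terms. Summing Step 2 over the nodes, we obtain in $O(DN\log^3N)$ time values $\widetilde W$ with $|\widetilde W(J)-W(J)|\le\eta W(J)$.

By equation A.3 and convexity, every descendant $J'$ of $J$ has $w(J')\le w(J)$. The sum in equation A.2 has at most $K$ terms, so $W(J)\le Kw(J)$. Subtracting the approximate values of the children therefore gives $\widetilde w$ with

$$|\widetilde w(J)-w(J)|\le2\eta W(J)\le\tfrac{\varepsilon}{4}\,w(J).$$

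The weights $\widehat w=\widetilde w/(1-\varepsilon/4)$ satisfy $w\le\widehat w\le(1+\varepsilon)w$. Equation 4 and the inequality $(1+\varepsilon)h\le h_\varepsilon$ prove part 2. ∎

### A.7 Proof of Proposition 2

**Step 1: the instance.** Let $m=\min\{n,\lfloor\varepsilon^{-1/3}/10\rfloor\}\ge2$, with $m=n$ when $\varepsilon=0$, and let $L=\lfloor n/m\rfloor$. Place $L$ centers $o_1,\dots,o_L$, together with $n-Lm$ spare sources and as many spare targets, at distinct equally spaced positions. For a small $\eta>0$ depending only on $n$ and $m$, put $\sigma_g=\eta^{L-g+1}$. Group $g$ has sources and targets at

$$o_g-\sigma_g(m+1)i\qquad\text{and}\qquad o_g+\sigma_g(m^2+mj),\qquad0\le i,j<m.$$

For every admissible $h$, monotonicity and convexity show that a cheapest $k$-matching within a group pairs its $k$ innermost sources and targets in sorted order. Its cost is

$$E_{gk}(h)=\sum_{i=0}^{k-1}h(\sigma_gt_{ki}),\qquad t_{ki}=m^2+m(k-1)+i\qquad(1\le k\le m).$$

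The $t_{ki}$ are distinct integers in $[m^2,2m^2)$. For small $\eta$, the $Lm(m+1)/2$ intervals $\sigma_g\cdot(t_{ki}-\frac12,t_{ki}+\frac12)$ are disjoint and lie in $(0,\frac12)$.

**Step 2: an undetected change.** Run the algorithm on $h^0(\ell)=\ell^m$, and suppose that it makes fewer than $Lm(m+1)/4$ evaluations. For some $(g,k)$, at least half of the $k$ corresponding intervals contain no evaluation. Replace $h^0$ by its chord on each of these intervals. The resulting function $h^1\ge h^0$ is convex and gives the same output.

At each changed midpoint, the binomial theorem bounds the relative increase from below by

$$\frac{m(m-1)}{8t_{ki}^2}\ge\frac1{64m^2}.$$

The terms of $E_{gk}(h^0)$ differ by a factor at most $(1+1/m)^m<3$. The changed terms thus carry at least a quarter of the sum, and

$$E_{gk}(h^1)\ge\Big(1+\frac1{256m^2}\Big)E_{gk}(h^0).\tag{A.4}$$

**Step 3: the profile.** Let $k^*=(g-1)m+k$. Matching the first $g-1$ groups completely and $k$ pairs of group $g$ shows that $C_{h^0}(k^*)\le(1+o(1))E_{gk}(h^0)$ as $\eta\to0$, uniformly in $g$ and $k$.

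Any $k^*$-matching either has at least $k$ edges within group $g$, or has an edge lying within none of the first $g$ groups. Such an edge has length at least $\sigma_g/(4n\eta)$ for small $\eta$. Its cost then exceeds $m\,h^0(2m^2\sigma_g)\ge E_{gk}(h^1)$. Hence $C_{h^1}(k^*)\ge E_{gk}(h^1)$.

The common output must therefore satisfy

$$E_{gk}(h^1)\le\widetilde C(k^*)\le(1+\varepsilon)^m(1+o(1))E_{gk}(h^0).$$

Since $\varepsilon\le1/(1000m^3)$, we have $(1+\varepsilon)^m\le1+1/(500m^2)$. This contradicts equation A.4 when $\eta$ is small enough. The algorithm thus makes at least $Lm(m+1)/4\ge nm/8$ evaluations. ∎
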